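# Verifiable, Collusion-Resistant Computation from One Secure Sum, at Cost Polynomial in the Truth Table for a Fixed Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—Data centers served by one utility want to be dispatched jointly without disclosing their data, and the utility must be able to trust what it receives. This paper shows that one secure sum meets both needs for every function $f$ on a finite input set $X$, with no trusted dealer and no computational assumption. For a fixed number of agents and statistical error $\varepsilon$, each agent sends one message of $O(|X|^2\log^6(|X|/\varepsilon))$ bits. The utility, colluding with any set of agents, learns only the residual function of the honest inputs, which is unavoidable in this model. If the utility and at least one agent are honest, any injection either raises an alarm or amounts to the corrupt agents choosing admissible inputs independently of the honest ones. The alarm may depend on the honest inputs. For privacy alone, a Boolean function of tensor rank $N$ needs only $O(N\log^4(N/\varepsilon))$ bits, however large its domain. The main tool is a random decomposition of any Boolean function into pieces of bounded rank that jointly reveal no more than their sum to any coalition. The constants grow extremely fast with the number of agents, so the results are theoretical.

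## Nomenclature

| Symbol | Meaning |
|---|---|
| $[m]$, $H$, $C$ | All agents; a nonempty honest set; its complement |
| $X=\prod_i X_i$, $x_H$ | Admissible inputs; the inputs of $H$ |
| $x_H\sim_H x_H'$ | The residual functions $f(x_H,\cdot)$ and $f(x_H',\cdot)$ on $X_C$ are equal |
| $\mathrm{TV}$ | Total variation distance |
| $O_m(\cdot)$ | A bound whose constant depends only on $m$ |

## I. Introduction

Coordinating the electricity, heat and workloads of several data centers requires data that their operators regard as confidential. Secure aggregation hides individual reports cheaply. However, a dispatch is not a sum, and the masks that hide a report also hide its falsification.

Liu *et al.* [1] approach this difficulty by predicting local decisions, adding them under masks, and checking the total against a second, encrypted aggregation. Their dispatch is approximate, their utility may not collude with any agent, and their check has a numerical tolerance. The check is also malleable. It tests a linear relation with a secret coefficient $\pi$ whose encryption is broadcast. An adversary who adds $\varrho$ to a masked report and $\varrho\cdot\mathrm{Enc}(\pi)$ to the accompanying ciphertext moves both sides of the test by $\pi\varrho$. The question behind their design therefore remains: can aggregation alone give the exact decision, privacy under collusion, and integrity, and at what cost?

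For sums, masking protocols provide privacy [2], and inputs can be validated with several noncolluding servers [3] or with computational zero-knowledge proofs [4]. For general functions, Beimel *et al.* [5] obtain one-message protocols that resist every coalition, with length polynomial in $|X|$, from randomness supplied by a trusted dealer. Halevi *et al.* [6] replace the dealer by a secure sum. They call the resulting object an *additive randomized encoding*, and call it *robust* when it resists collusion. The general robust constructions in [6], [7] use obfuscation. Bitansky *et al.* [8] give statistical encodings for all functions, with privacy against the evaluator alone. Table I summarizes the closest results.

**Table I. One-message computation of general functions**

| Approach | Trust or assumption | Agents colluding with the evaluator | Length |
|---|---|---|---|
| [5] | Trusted dealer | Any | Polynomial in the truth table |
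| [6], [7] | Obfuscation and further assumptions | Any | Polynomial in circuit size |
| [8] | Secure sum only | None | Polynomial for $\mathsf{NC}^1$ and $\mathsf{NL}$ |
| Theorem 1 | Secure sum only | Any | Nearly linear in tensor rank, for fixed $m$ |
| Theorem 2 (also verifiable) | Secure sum only | Any | Nearly quadratic in the truth table, for fixed $m$ |

This paper makes the following contributions.

- For a fixed number of agents, it removes the dealer of [5] unconditionally, against all coalitions, at a cost nearly linear in the truth table. The new ingredient is a recursive zero-sum mask that reduces every function to functions of bounded size.
- It proves that an arbitrary injection into this encoding acts only as a random affine functional of the residual function.
- It gives a double aggregation that reduces every injection to an admissible choice of inputs or an alarm, with no tolerance.

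Several supporting ideas are borrowed. They are the reduction of active attacks to algebraic ones [9], the Fourier analysis of linearity tests [10], the quadratic consistency test [11], and tags that survive additive tampering [12]. The Appendix uses retractable groups [13], hiding under a blanket of decoys [14], and an XOR lemma [15].

Section II gives the model and the theorems. Section III presents and analyzes the construction, and Section IV concludes. The Appendix supplies the encoding used for the bounded pieces.

## II. Formulation of Dispatch Through One Secure Sum

### A. Additive Encodings

Agent $i$ holds $x_i$ in a finite set $X_i$, and the utility wants $f(x)\in Y$. For example, $x_i$ may be the quantized parameters of a data center, and $f(x)$ an optimal dispatch of the mixed-integer problem in [1] under a fixed tie-breaking rule.

An *encoding* consists of a finite abelian group $\mathbb G$, randomized maps $E_i:X_i\to\mathbb G$ with independent coins, and a decoder $\mathrm{Dec}:\mathbb G\to Y\cup\{\bot\}$. Here $\bot$ is an alarm. The *size* is $\log_2|\mathbb G|$. Write $E_H(x_H)=\sum_{i\in H}E_i(x_i)$. The encoding is

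- *$\varepsilon$-correct* if $\Pr[\mathrm{Dec}(E_{[m]}(x))\ne f(x)]\le\varepsilon$ for every $x$;
- *$\varepsilon$-private* if $\mathrm{TV}(E_H(x_H),E_H(x'_H))\le\varepsilon$ for every $H$ and all $x_H\sim_Hx'_H$;
- *$\varepsilon$-verifiable* if for every $H$ and $\Delta\in\mathbb G$ there is a distribution on $X_C$ such that, for every $x_H$, a sample $x_C^*$ from it can be coupled with $E_H(x_H)$ so that

$$\Pr\big[\mathrm{Dec}(E_H(x_H)+\Delta)\notin\{f(x_H,x_C^*),\bot\}\big]\le\varepsilon .$$

For $H=[m]$, verifiability says that an outsider cannot change the result undetected.

### B. Threat Model and Main Results

**Threat Model:** Every two participants, including the utility, share a one-time uniform key in $\mathbb G$. One of them adds it and the other subtracts it, as in [2]. Each agent sends its masked encoding, and the utility adds the messages and its own masks. Adversaries are computationally unbounded.

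If the utility colludes with $C$, the honest messages are uniform subject to their sum, so the coalition sees only $E_H(x_H)$. It can add its own encodings of any $x_C$ and decode. Leakage of the residual function is therefore unavoidable, and privacy says that nothing else leaks.

If the utility is honest, its keys make the honest messages uniform to $C$ and to anyone tampering with the links. Their combined actions then add some $\Delta$ that is independent of the honest encodings. Verifiability covers this case.

The *rank* of $F:X\to\mathbb F_2$ is the least number of products $\prod_i u_i(x_i)$ that sum to $F$ over $\mathbb F_2$. It is at most $|X|$. Throughout, $0<\varepsilon\le 1/2$.

**Theorem 1.** *Every $F:X\to\mathbb F_2$ of rank at most $N$, where $N\ge1$, has an $\varepsilon$-correct, $\varepsilon$-private encoding of size $O_m(N\log^4(N/\varepsilon))$ whose decoder always outputs a bit.*

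*Moreover, for every $H$ and $\Delta$ there is a random pair $(\alpha,\beta)$, consisting of a linear functional on $\mathbb F_2^{X_C}$ and a bit, such that for every $x_H$,*

$$\mathrm{TV}\big(\mathrm{Dec}(E_H(x_H)+\Delta),\ \alpha(F(x_H,\cdot))+\beta\big)\le\varepsilon. \tag{1}$$

Longer outputs are encoded bit by bit. For instance, a polynomial of constant degree over $\mathbb F_2$ in $n$ input bits has size polynomial in $n$ for fixed $m$, on arbitrary admissible sets.

**Theorem 2.** *Every $f:X\to Y$ has an $\varepsilon$-correct, $\varepsilon$-private and $\varepsilon$-verifiable encoding of size $O_m(|X|^2\log^6(|X|/\varepsilon))$.*

## III. Decomposition and Verification Approach

The starting point is the following proposition, proved in the Appendix.

**Proposition 1.** *For every Boolean function $g$ on a finite product set there is a constant $c_g$ with the following property. For all $0<\delta\le1/2$, $g$ has a $\delta$-correct, $\delta$-private encoding of size at most $c_g\log^4(1/\delta)$ whose decoder always outputs a bit.*

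The constant obtained there is at least exponential in the truth table of $g$, so we apply the proposition only to functions of bounded size. Encoding the products of $F$ separately would reveal the residual function of each product. We must first mask the products, for all coalitions at once, while keeping their ranks bounded.

### A. Recursive Zero-Sum Masking

Consider finitely many variables with finite ranges. Each is owned by an agent or by an auxiliary party $0$, which belongs to no honest set. All functions take values in $\mathbb F_2$.

In this subsection a *product* has one factor per variable, and rank refers to such products. Rank thus does not depend on ownership. A function has *degree at most $d$* if it is a sum of functions that each involve only party $0$ and at most $d$ agents. Degree at most $-1$ means that the function is zero.

A *system* is a tuple of functions $P=(P_a)_{a\in\mathcal A}$. It is *zero-sum* if $\sum_aP_a=0$. Given values $\omega_H$ of the variables of $H$, the *view* $P|_H$ is the tuple of functions $P_a(\omega_H,\cdot)$ of all other variables. For a tuple $W=(W_a)$ of linear spaces of functions, $W|_H$ is the tuple of maps $w\mapsto w(\omega_H,\cdot)$ on the spaces $W_a$.

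Suppose that $Z$ involves old variables and fresh ones, and that $V=(V_a)$ is determined by the old variables of $H$. Fresh variables are always drawn uniformly and independently. We call $Z$ *$H$-simulatable from $V$* if there is one random tuple of maps $(\Phi_a)$ such that, for every value of the old variables, $Z|_H$ has the law of $(\Phi_a(V_a))_a$. We call $Z$ *$H$-blind* if the law of $Z|_H$ does not depend on the old variables. This is the case of constant $V$.

Using independent random maps gives the following rule.

**Composition rule.** Let $P$ be $H$-simulatable from $V$. Let $Z$, for which the variables of $P$ are old, be $H$-simulatable from the pairs $(V_a,P_a|_H)$. Then $P+Z$ is $H$-simulatable from $V$.

Put $\kappa_{-1}=0$ and $\kappa_d=(1+\kappa_{d-1})^{2^m}$.

**Lemma 1 (Masking).** *Let $d\ge-1$ and $h\in H\subseteq[m]$. For each $a$, let $W_a$ be a space of functions of degree at most $d$ in the old variables not owned by $H$, contained in the span of $r$ products. Set*

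$$U=\Big\{w\in\bigoplus_aW_a:\ \sum_aw_a=0\Big\}.$$

*There is a zero-sum system $Z$, with fresh variables owned by agents, such that:*

1. *Each $Z_a$ has rank at most $\kappa_dr$. It is a sum of functions that each involve only party $0$, agent $h$, and at most $d$ other agents.*
2. *$Z$ is $H'$-blind if $H'\cap H\ne\emptyset$, and is $H'$-simulatable from $W|_{H'}$ if $H'\cap H=\emptyset$.*
3. *The law of $Z|_H$ is invariant under translation by $U$.*

The obvious mask is a uniform element of $U$ chosen by $h$. It has property 3, but can expose honest sets that partly overlap $H$. The proof repairs these exposures with masks of lower degree owned inside $H$, and then masks the repairs.

*Proof:* We use induction on $d$, taking $Z=0$ for $d=-1$. Let $d\ge0$.

*Step 1: the mask.* Introduce a variable $\nu$ with range $U$, and give it temporarily to party $0$. Define $Q^0_a(\nu,\omega)=\nu_a(\omega)$. This system is zero-sum and has degree at most $d$. Expanding $\nu_a$ in the $r$ given products shows that $Q_a^0$ has rank at most $r$. For $H'$ disjoint from $H$, the entry $Q_a^0|_{H'}$ is determined by $W_a|_{H'}$.

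*Step 2: the repairs.* List all sets that meet $H$ as $H_1,\dots,H_s$, where $s<2^m$, and choose $h_t\in H_t\cap H$. Suppose that $Q^{t-1}$ is zero-sum and has degree at most $d$. Let $W^t_a$ be spanned by the differences

$$Q^{t-1}_a(\omega_{H_t},\cdot)-Q^{t-1}_a(\omega'_{H_t},\cdot). \tag{2}$$

Summands that do not involve $H_t$ cancel, and every other summand loses an agent. Hence $W_a^t$ has degree at most $d-1$. It lies in the span of the products of $Q^{t-1}_a$ with the factors of $H_t$ deleted.

Apply the induction hypothesis to $(H_t,h_t,W^t)$ to get $Z^t$, and put $Q^t=Q^{t-1}+Z^t$. By property 1, $Q^t$ has degree at most $d$ and ranks at most $(1+\kappa_{d-1})^tr$. It is also zero-sum.

The differences (2) sum to zero over $a$. Properties 2 and 3 of $Z^t$ therefore show that $Q^t|_{H_t}$ has the same law for all values of the earlier variables. Thus $Q^t$ is $H_t$-blind.

For every $H'$, the system $Z^t$ is $H'$-simulatable from $Q^{t-1}|_{H'}$. If $H'$ meets $H_t$, it is blind. Otherwise (2) shows that $Q_a^{t-1}|_{H'}$ determines $W^t_a|_{H'}$. Repeated use of the composition rule now shows that $Q^s$ has property 2.

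*Step 3: masking the repairs.* Transfer $\nu$ to agent $h$, as a fresh variable. Views of sets not containing $h$ are unchanged. For a set containing $h$, the new view is the former view evaluated at an independent uniform $\nu$. So $Q^s$ keeps property 2.

Let $R=Q^s-Q^0=\sum_tZ^t$, and let $W'_a$ be spanned by all restrictions $R_a(\omega_H,\cdot)$. Every $h_t$ belongs to $H$, so property 1 of the systems $Z^t$ shows that $W_a'$ has degree at most $d-1$. Apply the induction hypothesis to $(H,h,W')$ to get $Z'$, and define the zero-sum system

$$Z=Q^s+Z'=Q^0+R+Z'.$$

Its ranks are at most $(1+\kappa_{d-1})^{s+1}r\le\kappa_dr$. Each of $Q^0$, $R$ and $Z'$ has the form required in property 1.

If $H'$ meets $H$, both $Q^s$ and $Z'$ are blind. Otherwise $Z'$ is simulatable from $W'|_{H'}$, whose entry $a$ is determined by $Q^s_a|_{H'}-Q_a^0|_{H'}$. In both cases the composition rule gives property 2.

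Finally, $R|_H$ is a zero-sum element of $\bigoplus_aW'_a$. Conditional on all variables preceding those of $Z'$, the view $(R+Z')|_H$ therefore has the fixed law of $Z'|_H$. In particular, it is independent of $\nu$. Since $Q^0|_H=\nu$ is uniform in $U$, property 3 follows. ∎

### B. Decomposition into Bounded Pieces

From now on party $0$ owns nothing. Put $\rho=(1+\kappa_{m-1})^{2^m}$.

**Lemma 2 (Decomposition).** *Let $F$ have rank at most $N$. There is a system $P$, in the inputs and fresh variables, with*

$$\sum_aP_a=F,\qquad |\mathcal A|\le2^{2^m}N,\qquad \operatorname{rank}P_a\le\rho .$$

*For each $H$ there are a partition of $\mathcal A$ into blocks $\mathcal A_{k,e}$ with $e\in\{1,2\}$, function spaces $W_k$, and random maps $\Phi_{k,e}$, none depending on $x_H$, with the following property. The blocks of $P|_H$ have the joint law of $(\Phi_{k,e}(w_{k,e}))_{k,e}$, where $w$ is independent of the maps and uniform subject to*

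$$w_{k,e}\in W_k,\qquad \sum_{k,e}w_{k,e}=F(x_H,\cdot). \tag{3}$$

*In particular, the law of $P|_H$ depends only on $F(x_H,\cdot)$.*

*Proof:* Start with $N$ products that sum to $F$, and process the nonempty sets $H$ one at a time. At the step for $H$, let $W_k$ be spanned by the restrictions $P_k(\omega_H,\cdot)$ of the current entry $k$. Replace that entry by the two entries $P_{k,1}=P_k$ and $P_{k,2}=0$. Then add the system $Z$ of Lemma 1, with $d=m-1$ and the space $W_k$ at both indices.

Each step preserves the sum, doubles the number of entries, and multiplies the rank bound by at most $1+\kappa_{m-1}$.

Just before $Z$ is added, the view of $H$ is a point of the affine space (3). By properties 2 and 3, just afterwards it has the law of $w+J$. Here $w$ is uniform on (3), and $J$ is independent with a fixed law.

At each later step, property 2 shows that the $H$-views of the two new entries arise from the $H$-view of their parent through random maps. These maps are independent of everything earlier. Let $\mathcal A_{k,e}$ consist of the descendants of $(k,e)$, and compose the maps. ∎

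*Proof of Theorem 1:* Each $P_a$ depends on agent $i$ only through a symbol of $\rho$ bits, namely its factors in the $\rho$ products. Let $g_a$ be the resulting function of the symbols, with each agent's domain restricted to the symbols that occur. Then $P_a|_H$ determines the residual function of $g_a$. For fixed $m$ there are only finitely many possible $g_a$.

Each agent draws its fresh variables and encodes every $g_a$ independently by Proposition 1, with $\delta=\varepsilon/(2|\mathcal A|)$. The decoder adds the decoded bits. Correctness and the size bound follow.

Fix $H$. In each component, replace the honest symbols by a fixed representative with the same residual function. This changes the law of $E_H(x_H)$ by at most $|\mathcal A|\delta=\varepsilon/2$. The resulting law depends only on the law of $P|_H$, so Lemma 2 gives privacy.

Now also fix $\Delta$. After the same replacement, the decoded bit of component $a$ is an independent random function of $P_a|_H$. By Lemma 2, the output has the law of $\sum_{k,e}\varphi_{k,e}(w_{k,e})$. The random functions $\varphi_{k,e}:W_k\to\mathbb F_2$ are independent of $w$, and their joint law does not depend on $x_H$. Condition on them, and for $\chi\in W_k^*$ write

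$$\widehat\varphi_{k,e}(\chi)=\mathbb E_{u\in W_k}(-1)^{\varphi_{k,e}(u)+\chi(u)}.$$

A character of $w$ has mean zero on (3) unless it factors through $\sum_{k,e} w_{k,e}$. Fourier expansion therefore gives

$$\mathbb E(-1)^{\mathrm{output}}=\sum_{\alpha\in(\sum_kW_k)^*}c_\alpha(-1)^{\alpha(F(x_H,\cdot))},\qquad c_\alpha=\prod_{k,e}\widehat\varphi_{k,e}(\alpha|_{W_k}).$$

A functional $\alpha$ is determined by its restrictions to the spaces $W_k$. By Cauchy–Schwarz and Parseval,

$$\sum_\alpha|c_\alpha|\le\prod_k\sum_{\chi\in W_k^*}|\widehat\varphi_{k,1}(\chi)|\,|\widehat\varphi_{k,2}(\chi)|\le1 .$$

Choose $\alpha$ with probability $|c_\alpha|$, and let $(-1)^\beta$ be the sign of $c_\alpha$. With the remaining probability take $\alpha=0$ and $\beta$ uniform. Then $\alpha(F(x_H,\cdot))+\beta$ has the same bias as the output, and hence the same law. Extend $\alpha$ linearly to all functions of the variables of $C$, and restrict it to functions of $x_C$. This proves (1). ∎

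### C. Verifiable Double Aggregation

By (1), an attacker can still combine several of its inputs linearly, and can use different combinations for different output bits. Hashes will rule out the first possibility, and tags the second.

We may assume $|X|\ge2$ and $Y\subseteq\mathbb F_2^\ell$, where $\ell=\lceil\log_2|X|\rceil$. Write $f=(f_1,\dots,f_\ell)$. For each $H$, let $\mathcal W_C$ be the algebra of functions $X_C\to\mathbb F_2$ that are constant on the classes of $\sim_C$ for $f$. For $C=\emptyset$ it consists of the constants. It contains every $f_b(x_H,\cdot)$ and lies in the span of $|X_C|$ point indicators.

Apply Lemma 1 to $H$ with two indices, $W_1=W_2=\mathcal W_C$ and $d=m-1$. Call the first entry $Z$ of the resulting system a *hash for $H$*. It has three properties.

- **(Z1)** Its rank is at most $\kappa_{m-1}|X|$.
- **(Z2)** For every $H'$, the law of $Z|_{H'}$ depends only on the class of $x_{H'}$.
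- **(Z3)** $Z|_H$ has the law of $w+J$, with $w$ uniform in $\mathcal W_C$ and independent of $J$.

Properties 1 and 3 of Lemma 1 give (Z1) and (Z3). Blindness gives (Z2) when $H'$ meets $H$. When $H'\subseteq C$, equivalent values of $x_{H'}$ give $\sim_C$-equivalent tuples under every completion to $C$. They thus give the same $\mathcal W_C|_{H'}$, and property 2 applies.

Choose an integer $\lambda=O(\log(1/\varepsilon))$, $\lambda\ge1$, with $5\lambda^2(3/4)^\lambda\le\varepsilon/2$. For each $H$ and $t\le\lambda$, take hashes $Z_{H,t}$ and $Z'_{H,t}$, all with separate fresh variables. Form the vector of functions

$$\Psi=\Big(1,\ f_1,\dots,f_\ell,\ \big(Z_{H,t},\,Z'_{H,t},\,Z_{H,t}Z'_{H,t}\big)_{H,t}\Big).$$

For $s\le2\lambda$, agent $i$ holds a uniform key $k_{i,s}$ of the same length as $\Psi$. Define the *tags*

$$\Theta_s=\Big\langle\sum_ik_{i,s},\,\Psi\Big\rangle .$$

Let $M$ be the total number of functions $f_b$, $Z_{H,t}$, $Z'_{H,t}$ and $\Theta_s$.

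**Algorithm 1: Verifiable double aggregation**

1. Agent $i$ draws its hash variables and keys. Together with $x_i$, these form its state $\omega_i$.
2. *First aggregation.* With $\omega_i$ as its input, agent $i$ encodes each of the $M$ functions independently by Theorem 1, with error $\delta=\varepsilon/(2M)$.
3. *Second aggregation.* Agent $i$ appends its keys, so that the utility also obtains the sums $k_s=\sum_ik_{i,s}$.
4. The utility decodes the $M$ bits. It forms $\widehat\Psi$ from the decoded output bits and hashes, computing the constant and product entries itself.
5. It returns the decoded output if that output lies in $Y$ and every decoded tag equals $\langle k_s,\widehat\Psi\rangle$. Otherwise it returns $\bot$.

The two aggregations are coordinates of a single sum.

### D. Privacy and Security Analysis

We now prove the three guarantees of Theorem 2.

*1) Correctness:* Except with probability $M\delta$, all bits are decoded correctly. Then $\widehat\Psi=\Psi$ and every test passes.

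*2) Privacy:* Fix $H$, and put $k_{H,s}=\sum_{i\in H}k_{i,s}$. The residual functions of all $M$ functions are determined by $f(x_H,\cdot)$, the views of the hashes, and the sums $k_{H,s}$. Given $x_H$, these views and sums are independent. By (Z2), their joint law depends only on the class of $x_H$. Replacing each encoding by that of a fixed representative costs at most $M\delta$. Equivalent inputs therefore give laws within $2M\delta=\varepsilon$.

*3) Verifiability:* Fix $H$ and $\Delta$. Given $\omega_H$, the decoded bits are independent. By (1), we may couple them so that, except with probability $M\delta=\varepsilon/2$, each function $F$ is decoded as $\alpha_F(F|_H)+\beta_F$. The pairs $(\alpha_F,\beta_F)$ are independent of $\omega_H$, and their joint law depends only on $H$ and $\Delta$. We analyze this idealized experiment, conditional on the pairs. Write $(\alpha_s,\beta_s)$ for the pair of $\Theta_s$.

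If more than $\lambda$ of the functionals $\alpha_s$ act on $\mathcal W_C$ as evaluation at one and the same class, let $x_C^*$ be a fixed member of that class. Otherwise let $x_C^*$ be a fixed default. This definition does not use $x_H$.

Call tag $s$ *matched* if $\widehat\Psi=\alpha_s(\Psi|_H)$, with $\alpha_s$ applied entrywise. We exclude three events.

*(a) All tests pass, but at least $\lambda$ tags are unmatched.* Condition on the honest hash variables. This fixes $\widehat\Psi$ and $\Psi|_H$, and leaves the sums $k_{H,s}$ independent and uniform. Let $\Delta_s$ be the injection into the $s$th key sum. Test $s$ reads

$$\big\langle k_{H,s},\ \widehat\Psi+\alpha_s(\Psi|_H)\big\rangle=\langle\Delta_s,\widehat\Psi\rangle+\alpha_s\big(\langle k_{C,s},\Psi|_H\rangle\big)+\beta_s .$$

The right side is fixed, since $k_{C,s}$ is a variable of the function on which $\alpha_s$ acts. Unmatched tags thus pass independently with probability $1/2$. The event has probability at most $2^{-\lambda}$.

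*(b) Some matched $\alpha_s$ is not an evaluation on $\mathcal W_C$.* Matching forces $\alpha_s(1)=1$. A unital multiplicative functional on $\mathcal W_C$ is evaluation at a class, because the class indicators are orthogonal idempotents with sum $1$. So we need only consider $s$ for which the bilinear form

$$B(u,u')=\alpha_s(uu')+\alpha_s(u)\alpha_s(u')$$

is nonzero on $\mathcal W_C\times\mathcal W_C$.

Matching also forces $B(Z_{H,t}|_H,Z'_{H,t}|_H)=0$ for all $t$. By (Z3), each of these values has the law of $B(w+J,w'+J')$. Given $J$ and $J'$, the functional $w'\mapsto B(w+J,w')$ is nonzero with probability at least $1/2$ over $w$. In that case the value is uniform. By independence over $t$ and a union bound over $s$, the event has probability at most $2\lambda(3/4)^\lambda$.

*(c) Two matched functionals are evaluations at different classes.* By (Z3), two such functionals agree on each $Z_{H,t}|_H$ independently with probability $1/2$. Matching requires agreement for all $t$. The event has probability at most $2\lambda^22^{-\lambda}$.

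The three probabilities sum to at most $5\lambda^2(3/4)^\lambda\le\varepsilon/2$. Outside these events, acceptance implies that more than $\lambda$ tags are matched and that all of them evaluate at one class. This is the class of $x_C^*$. For a matched tag, output bit $b$ equals

$$\alpha_s(f_b(x_H,\cdot))=f_b(x_H,x_C^*).$$

Adding the coupling error proves $\varepsilon$-verifiability.

### E. Communication Complexity Analysis

Each output bit has rank at most $|X|$. By (Z1), a product of two hashes has rank $O_m(|X|^2)$, so each tag has rank $O_m(\lambda|X|^2)$. The ranks of the $M$ functions sum to $O_m(\lambda^2|X|^2)$.

The size in Theorem 1 depends on the rank and not on the number of states $\omega_i$. The first aggregation therefore takes

$$O_m\big(\lambda^2|X|^2\log^4(|X|/\varepsilon)\big)=O_m\big(|X|^2\log^6(|X|/\varepsilon)\big)$$

bits. The second takes $O_m(\lambda(\ell+\lambda))$ bits. This completes the proof of Theorem 2. ∎

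## IV. Conclusions

For a fixed number of agents, one secure sum computes any finite dispatch rule with communication polynomial in its truth table. Up to an arbitrarily small statistical error, the result is exact, and every coalition learns only the residual function. When the utility and some agent are honest, an undetected injection can do no more than misreport the attackers' own admissible inputs.

The construction is not practical. The rank bound $\rho$ is doubly exponential in $m^2$, and Proposition 1 adds further exponentials. The truth table of a multi-period dispatch is itself exponential in the horizon. The theorems bound communication only. This paper does not settle whether the size can be polynomial in $|X|$ uniformly in $m$, or whether the alarm can be made independent of the honest inputs.

## Appendix

We prove Proposition 1. Here $X$ and $\sim_H$ refer to $g$, and constants may depend on $g$. The case $g=0$ is trivial, so fix $x^0$ with $g(x^0)=1$.

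### A. Preliminaries on Tokens

Call a nonempty set $T\subseteq[m]$ a *type*, and let $\mathcal S$ be the set of types. Let $K_T$ be the group of permutations of $X_T$ that preserve each class of $\sim_T$. It acts on $X$ and preserves $g$.

For $k\in K_T$, define $\hat k\in\prod_{S\subseteq\mathcal S}\mathrm{Sym}(X)$ by $\hat k_S=k$ if $T\in S$, and $\hat k_S=1$ otherwise. For $\mathcal B\subseteq\mathcal S$, let $\Gamma_{\mathcal B}$ be generated by the elements $\hat k$ with types in $\mathcal B$. Put $\Gamma=\Gamma_{\mathcal S}$. Generators of disjoint types commute.

The homomorphism given by $(\pi_T\gamma)_S=\gamma_{S\setminus\{T\}}$ kills the generators of type $T$ and fixes all others. Composing such maps shows that

$$\bigcap_{T\in\mathcal B}\Gamma_{\mathcal S\setminus\{T\}}=\Gamma_{\mathcal S\setminus\mathcal B}. \tag{4}$$

**Lemma 3 (Common point).** *For each $T\in\mathcal B$, let $D_T$ be a right coset of $\Gamma_{\mathcal B\setminus\{T\}}$ in $\Gamma_{\mathcal B}$. If $D_T$ meets $D_{T'}$ whenever $T\cap T'\ne\emptyset$, then all the $D_T$ have a common point.*

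*Proof:* We use induction on $|\mathcal B|$, the empty case being trivial. Fix $R\in\mathcal B$, and translate on the right so that $D_R=\Gamma_{\mathcal B\setminus\{R\}}$. The cosets $\pi_R(D_T)$, $T\ne R$, satisfy the hypothesis for $\mathcal B\setminus\{R\}$. They therefore share a point $\gamma\in D_R$.

If $D_T$ meets $D_R$ at $\gamma'$, then $\pi_R(D_T)=\Gamma_{\mathcal B\setminus\{R,T\}}\gamma'\subseteq D_T$. So all cosets that meet $D_R$ contain $\gamma$.

Since $R$ was arbitrary, meeting is an equivalence relation, and each of its classes $\mathcal B_j$ has a common point $\gamma_j$. Types in different classes are disjoint, so the groups $\Gamma_{\mathcal B_j}$ commute with one another. Write $\gamma_j=\prod_l\gamma_{j,l}$ with $\gamma_{j,l}\in\Gamma_{\mathcal B_l}$, and put $\gamma^*=\prod_l\gamma_{l,l}$. Then $\gamma^*\gamma_j^{-1}\in\Gamma_{\mathcal B\setminus\mathcal B_j}$. Hence $\gamma^*\in D_T$ for every $j$ and every $T\in\mathcal B_j$. ∎

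A sum can test whether $n$ agents hold the same label in a cyclic group. The $j$th agent, with label $l_j$, contributes the *agreement vector* $l_j(e_j-e_{j+1})$, with indices modulo $n$. These vectors sum to zero exactly when all labels are equal.

Call the elements of $\Gamma$ *tokens*. For each type $T$, number the right cosets of $\Gamma_{\mathcal S\setminus\{T\}}$ by a cyclic group. Let $z_i(\gamma)$ have one component per type. For $T\ni i$ this component is the agreement vector, within $T$, of the coset containing $\gamma$. For $T\not\ni i$ it is zero. Let $\xi_i(\gamma)$ be the $i$th coordinate of $\gamma_{\mathcal S}(x^0)$.

Call $v$ *extendable for $H$* if $v+\sum_{j\in C}z_j(\gamma_j)=0$ for some tokens of $C$. Define

$$n(v,x_H)=\#\Big\{(\gamma_i)_{i\in H}:\ \sum_{i\in H}z_i(\gamma_i)=v,\ \ \xi_i(\gamma_i)=x_i\text{ for all }i\in H\Big\}.$$

**Lemma 4 (Token counts).** *For $H=[m]$, $n(0,x)>0$ if and only if $g(x)=1$. For any $H$ and any $v$ extendable for $H$, $n(v,x_H)$ depends only on the class of $x_H$.*

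*Proof:* Let $\Lambda_i$ be generated by the types not containing $i$. The map $\xi_i$ is constant on right cosets of $\Lambda_i$.

The equation $\sum_iz_i(\gamma_i)=0$ says that the members of each type $T$ name the same coset $D_T$. Cosets of overlapping types then share a token. By Lemma 3 and (4), the equation holds exactly when some $\gamma$ lies in every $\Lambda_i\gamma_i$, and this $\gamma$ is unique.

In that case $(\xi_i(\gamma_i))_i=\gamma_{\mathcal S}(x^0)$. These points fill exactly $g^{-1}(1)$, because all generators preserve $g$ and $K_{[m]}$ is transitive on $g^{-1}(1)$. This proves the first claim.

For the second, fix tokens of $C$ that extend $v$. Then

$$n(v,x_H)=\prod_{i\in H}|\Lambda_i|\cdot\#\Big\{\gamma\in\bigcap_{j\in C}\Lambda_j\gamma_j:\ \xi_H(\gamma)=x_H\Big\}.$$

For $k\in K_H$, left multiplication by $\hat k$ permutes the intersection and changes $\xi_H(\gamma)$ to $k\,\xi_H(\gamma)$. The group $K_H$ is transitive on each class, which gives the claim. ∎

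### B. Encoding of a Fixed Function

It remains to hide the counts at sums that are not extendable. Let $L$ be a large integer, and put

$$G=|\Gamma|^m,\quad b_0=(2G)^{-m},\quad p=\frac{b_0}{40G^2L},\quad n_1=\Big\lceil\frac{4G^2L}{p}\Big\rceil,\quad n_2=32G^2L .$$

*1) Gates:* For a type $T$, let $\mathcal D_T$ be the set of tuples in $\Gamma^T$ whose $z$-sum is not extendable for $T$. If $\mathcal D_T\ne\emptyset$, a *gate for $T$* takes a token $\gamma_i$ and a bit $\sigma_i$ from every agent. It consists of $n_1$ independent slots, each filled as follows.

- An agent in $T$ chooses the *real* mode with probability $p^{1/|T|}\le1/2$. Otherwise its mode is a uniform tuple in $\mathcal D_T$. Agents outside $T$ are always real.
- In mode $t\in\mathcal D_T$, agent $i$ takes $\tilde\gamma_i=t_i$ and a uniform bit $b_i$.
- In the real mode it draws $\tilde\gamma_i$ uniformly from $\Gamma$. It takes $b_i=\sigma_i$ if $\tilde\gamma_i=\gamma_i$, and a uniform bit otherwise.
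- It contributes $b_i$ and a *header*. The header consists of the agreement vector of its mode within $T$, followed by $z_i(\tilde\gamma_i)$. The real mode has label $0$, and agents outside $T$ use the zero agreement vector.

Write $z_H=\sum_{i\in H}z_i(\gamma_i)$ and $\sigma_H=\sum_{i\in H}\sigma_i$. The sum of the bits of $H$ is uniform unless every member is real and draws its own token. That event has probability $q_H=p^{|H\cap T|/|T|}|\Gamma|^{-|H|}$. Hence the $H$-sum of a slot has header $u$ and bit $b$ with probability

$$\tfrac12\mu_H(u)+\tfrac12q_H(-1)^{b+\sigma_H}\,\mathbf 1[u=(0,z_H)], \tag{5}$$

where the distribution $\mu_H$ does not depend on the gate's inputs. Three facts follow.

**(G1)** For every $H$, the law of the gate's $H$-sum depends only on $(z_H,\sigma_H)$. This is immediate from (5).

**(G2)** If $z_{[m]}=0$, the total reveals $\sigma_{[m]}$ with error at most $e^{-L}$. To decode, add $(-1)^b$ over the slots with zero header and take the sign. Each slot contributes mean $(-1)^{\sigma_{[m]}}p/G$. A zero header requires all modes in $T$ to agree, and a common mode in $\mathcal D_T$ cannot give a zero $z$-sum. So all members of $T$ must be real, and the second moment is at most $p$. Bernstein's inequality bounds the error by $\exp(-n_1p/(4G^2))\le e^{-L}$.

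**(G3)** If $z_T$ is not extendable for $T$, the laws of the $T$-sum for $\sigma_T=0$ and $\sigma_T=1$ are within total variation $1/2$. Indeed, all members of $T$ choose the mode $(\gamma_i)_{i\in T}$ with probability at least $b_0$, so $\mu_T(0,z_T)\ge b_0$. The $\chi^2$-divergence of (5) from its first term is thus at most $p^2/b_0$. Over all slots, the relative entropy is at most $n_1p^2/b_0\le1/8$. By Pinsker's inequality, both laws are within $1/4$ of one fixed law.

*2) Trials:* The encoding consists of $n_2$ independent trials. In a trial, agent $i$ draws a uniform token $\gamma_i$. It sets $\tau_i=0$ if $\xi_i(\gamma_i)=x_i$, and draws a uniform bit $\tau_i$ otherwise.

It splits $\tau_i$ into uniform additive shares: one plain share, and $L$ shares for each type $T$ with $\mathcal D_T\ne\emptyset$. It contributes $z_i(\gamma_i)$ and the plain share. It feeds every other share, together with $\gamma_i$, into a separate gate for the corresponding type.

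*3) Correctness:* A trial scores $0$ if $z_{[m]}\ne0$. Otherwise it scores $(-1)^{\hat\tau}$, where $\hat\tau$ is the sum of the plain total and all decoded gate bits. Without gate errors, the mean score is $n(0,x)/G$. By Lemma 4, this is $0$ if $g(x)=0$ and at least $1/G$ if $g(x)=1$.

By (G2), gate errors change the mean by at most $2^{m+1}Le^{-L}$, which is at most $1/(4G)$ for large $L$. The decoder outputs $1$ exactly when the average score exceeds $1/(2G)$. Hoeffding's inequality bounds its error by $\exp(-n_2/(32G^2))=e^{-L}$.

*4) Privacy:* Fix $H$. Given the tokens and the bits $\tau_i$, the $H$-sums of the shares are uniform subject to having total $\tau_H$. By (G1), the $H$-sum of a trial then has a law $\mathcal L(v,\tau_H)$ that depends only on $v=z_H$ and $\tau_H$.

Suppose that $v$ is not extendable for $H$. Condition on the share sums outside the $L$ gates for $H$, and let $\mathcal P_0,\mathcal P_1$ be the two laws in (G3). On those $L$ gates, the mixtures for the two values of $\tau_H$ differ by $\pm2^{1-L}(\mathcal P_0-\mathcal P_1)^{\otimes L}$. Since $\|\mathcal P_0-\mathcal P_1\|_1\le1$,

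$$\mathrm{TV}\big(\mathcal L(v,0),\mathcal L(v,1)\big)\le2^{-L}. \tag{6}$$

The bit $\tau_H$ is zero if $\xi_i(\gamma_i)=x_i$ for all $i\in H$, and is uniform otherwise. The law of a trial's $H$-sum is therefore an input-independent measure plus

$$\frac1{2|\Gamma|^{|H|}}\sum_vn(v,x_H)\big(\mathcal L(v,0)-\mathcal L(v,1)\big).$$

For equivalent inputs, the terms with extendable $v$ agree by Lemma 4. By (6), the remaining terms have total $\ell_1$-norm at most $2^{-L}$ for either input. The full encodings are thus within total variation $n_2\,2^{-L}$.

*5) Size:* Some $L=O(\log(1/\delta))$ makes both errors at most $\delta$. There are $O(L)$ trials, each with $O(L)$ gates of $O(L^2)$ slots, and each slot has constant size. The total size is $O(\log^4(1/\delta))$. ∎
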